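# Verifying the SCAR Assumption without the Class Prior: An Exact Test and the Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most methods of positive-unlabeled (PU) learning assume that labeled examples are Selected Completely at Random (SCAR) from the positive class. The available test of this assumption requires the class prior, which is itself usually estimated under SCAR. We show that for separable classes the prior is unnecessary. We give a permutation test whose type I error is controlled at every sample size. When the positive region is an unknown union of $k$ cells, the test is optimal up to constants simultaneously in $k$, in the size $\varepsilon$ of the selection bias and in the labeling probability. In the worst case
$$\min\{k^{4/5}\varepsilon^{-6/5},\,k^{5/6}\varepsilon^{-1}\}+k^{1/2}\varepsilon^{-2}$$
labeled examples are necessary and sufficient, whether or not the prior is known. For a general family of positive regions, SCAR can be verified if and only if its VC dimension $d$ is finite. The required sample size grows with $d$ at a rate between $d^{4/5}$ and $d$, and both extremes occur. Verification remains possible when the overlap of the classes is a small multiple of $\varepsilon$, and it is impossible when the overlap is $4\varepsilon$.

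## 1 Introduction

In PU learning, a classifier is trained on data in which some positive examples carry a label and all other examples carry none [2, 3]. A disease registry is typical: recorded patients are ill, while an unrecorded person may be healthy or undiagnosed. Under SCAR, every positive example has the same chance of being labeled. Under the weaker Selected at Random (SAR) assumption, this chance depends on the features [4]. The two cases call for different algorithms, so one would like the data to decide between them.

Teisseyre, Furmańczyk and Mielniczuk [1] posed this testing problem and proposed a procedure, which has since been recommended as the first step of PU model selection [5]. It uses the class prior to estimate the set of positive observations and then resamples labels within that set. Type I error control is proved for the version that is given the true positive set. The authors leave procedures without the prior for future work. This matters because the standard estimators of the prior presuppose SCAR.

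We solve the prior-free problem for separable classes. Separability is the classical condition under which the prior is identifiable from SCAR data [2, 3]. Our test does not estimate the positive set. It uses only observations whose class is implied by an *earlier* labeled observation. Under SCAR their labels are exactly exchangeable, and we prove that they carry enough information for an optimal test.

To state the main result, suppose that the positive region is a union of some of $k$ given cells and that labeling probabilities are at most $\kappa$. Put
$$
\psi(k,\varepsilon,\kappa)=\min\Big\{\frac{\kappa^{2/5}k^{4/5}}{\varepsilon^{6/5}},\ \frac{\kappa^{1/2}k^{5/6}}{\varepsilon}\Big\},\qquad
\Psi(k,\varepsilon,\kappa)=\psi(k,\varepsilon,\kappa)+\frac{k^{2/3}}{\varepsilon^{4/3}}+\frac{k^{1/2}}{\varepsilon^{2}}. \tag{1}
$$
Detecting a deviation of size $\varepsilon$ from SCAR takes order $\Psi$ labeled examples. One test attains this bound without knowing $\varepsilon$, $\kappa$ or the prior. For fixed $\varepsilon$, it therefore works when almost all cells contain no labeled example. Table 1 also lists the results for other families of regions.

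**Table 1.** Order of the number of labeled examples needed to verify SCAR.

| Positive region | Bias measured on | Labeled examples | Theorem |
|---|---|---|---|
| Union of $k$ cells | all cells | $\Psi(k,\varepsilon,\kappa)$ | 2, 3 |
| Any family of VC dimension $d$ | one binary attribute (worst case) | between $\psi(d,\varepsilon,1)+\varepsilon^{-2}$ and $d\varepsilon^{-1}\log(1/\varepsilon)+\varepsilon^{-2}$ | 4 |
| Halfspace in $\mathbb R^d$ | one binary attribute | $d\varepsilon^{-1}+\varepsilon^{-2}$, up to $\log(1/\varepsilon)$ | 4 |
| Classes with overlap $4\varepsilon$ | one binary attribute | no number suffices | 4 |

The closest earlier rate concerns generalized uniformity testing, which asks whether a distribution is uniform on some subset [6]. Diakonikolas, Kane and Stewart [7] showed that this takes order $k^{2/3}\varepsilon^{-4/3}+k^{1/2}\varepsilon^{-2}$ samples. In our problem the uniform reference is replaced by an arbitrary unknown distribution. Formula (1) reduces to their rate when $\kappa\le k^{-1/3}$, and $\psi$ is the exact price of the unknown reference.

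Several of our tools have earlier sources. Conditioning on a first detection is used in tests of equal catchability in ecology [8]. Our statistics are weighted versions of classical binomial homogeneity statistics [9], and their permutation distribution is bounded by the moment method of [10]. The lower bounds build on [7, 11] and on masking by heavy cells [12]. Masking also produces a minimum of two powers in conditional independence testing [13]. The upper bound for general families adapts the smallest-consistent-set learner of [14, 15]. The halfspace bound parallels the recent $\Omega(d/\varepsilon)$ bound for testing whether fully labeled data follow a halfspace [16].

## 2 Background

### 2.1 Positive-unlabeled learning

We use the single-sample scenario. The triples $(X_t,Y_t,S_t)$, $t=1,\dots,n$, are iid. Here $X_t$ is a feature vector, $Y_t\in\{0,1\}$ is the class, and $S_t\in\{0,1\}$ is the label indicator, with $S_t\le Y_t$. Only $(X_t,S_t)$ is observed. Table 2 collects the notation. The symbol $\lesssim$ hides absolute constants, and the usual measurability conditions on families of sets are assumed.

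**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $\pi=P(Y=1)$ | class prior |
| $e(x)=P(S=1\mid X=x,Y=1)$ | propensity score |
| $P_+$, $Q$ | laws of $X$ given $Y=1$ and given $S=1$ |
| $m=nP(S=1)>0$ | expected number of labeled examples |
| $\mathcal H$ | known family of candidate positive regions |

### 2.2 SCAR and separability assumptions

**Assumption 1 (SCAR).** The propensity score is a constant $c$. Equivalently, $Q=P_+$.

**Assumption 2 (Separability).** $Y=\mathbf 1\{X\in G^*\}$ almost surely for some unknown $G^*\in\mathcal H$.

Without some restriction on $Y$, every law of $(X,S)$ is compatible with SCAR, because one can take $Y=S$ and $c=1$. Even under Assumption 2, a positive region on which $e=0$ looks like a negative region. Statements about the true distance between $Q$ and $P_+$ therefore use the following condition. Theorems 1 and 2 do not need it.

**Assumption 3 (Bounded selection).** On the positive class, $\sup e\le\Gamma\inf e$.

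In the *cell model*, the feature space is partitioned into $k$ fixed cells and $\mathcal H$ consists of all unions of cells. The cells may be values of categorical features, clusters learned on separate data, or cubes whose diameter is smaller than the distance between the classes. We write
$$p_i=P(X\in\text{cell }i),\qquad s_i=P(S=1\mid X\in\text{cell }i),\qquad q_i=p_is_i/P(S=1).$$
The distribution $p$ is arbitrary and unknown. Cells with $p_i=0$ are ignored.

## 3 Verifying the SCAR assumption without the class prior

### 3.1 Null and alternative hypotheses

In the cell model, Assumptions 1 and 2 give $q=p(\cdot\mid G^*)$. The distance from $q$ to the distributions that SCAR could produce is
$$D=\min_{G:\,p(G)>0}\mathrm{TV}\big(q,\,p(\cdot\mid G)\big),$$
where $G$ ranges over sets of cells. We test
$$H_0:\ \text{Assumptions 1 and 2 hold}\qquad\text{against}\qquad H_1:\ D\ge\varepsilon .$$
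We say that $m_0$ labeled examples *suffice* for a testing problem if, for every $n$, some test has both error probabilities at most $0.05$ under all distributions in the problem with $m\ge m_0$.

For $s\ge0$ and $u>0$, let
$$\rho(s,u)=\frac{|s-u|}{\max(s,u)},\qquad \delta=\inf_{u>0}\sum_iq_i\,\rho(s_i,u).$$
On $(0,\infty)$ we have $\rho(s,u)=1-\exp(-|\log s-\log u|)$, so $\rho$ is a metric. The next lemma, an analogue of [7, Claim 2.3], relates $D$ to $\delta$ and to the true selection bias $\Delta=\mathrm{TV}(q,p(\cdot\mid G^*))$.

**Lemma 1.**

(i) $\delta/2\le D\le2\delta$.

(ii) Under Assumptions 2 and 3, $D\le\Delta\le2\Gamma D$.

(iii) Let $0<\tau<1$. If each of the sets $\{i:s_i=c(1-\tau)\}$ and $\{i:s_i=c(1+\tau)\}$ has $q$-mass at least $w$, then $D\ge w\tau/2$.

*Proof.* Given $G$ and $u$, put $\nu_i=up_i\mathbf 1\{i\in G\}/P(S=1)$. Then
$$\|q-\nu\|_1=\sum_{i\in G}\frac{p_i|s_i-u|}{P(S=1)}+\sum_{i\notin G}q_i\ \ge\ \sum_iq_i\rho(s_i,u).$$
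The choice $u=P(S=1)/p(G)$ gives $2D\ge\delta$.

For every $u$, normalizing $\nu$ moves it by at most $\|q-\nu\|_1$. Hence $\mathrm{TV}(q,p(\cdot\mid G))\le\|q-\nu\|_1$. For $G=\{i:s_i\ge u/2\}$, this norm is at most $2\sum_iq_i\rho(s_i,u)$. If this $G$ is empty, the last quantity is at least $1$. This proves (i).

For (ii), take $G=G^*$. The infimum defining $\delta$ may be restricted to $u$ between the smallest and largest $s_i$ on $G^*$. There $|s_i-u|\le\Gamma s_i\rho(s_i,u)$, so $\Delta\le\Gamma\delta$. For (iii), the triangle inequality gives $\delta\ge w\cdot2\tau/(1+\tau)\ge w\tau$. ∎

### 3.2 Testing procedure

Call observation $t$ *certified* if $X_t$ belongs to every $G\in\mathcal H$ that contains all labeled observations preceding $t$. Let $\mathcal C$ be the set of certified indices. Under Assumption 2, all certified observations are positive, whatever the labeling mechanism. In the cell model, an observation is certified exactly when its cell contains an earlier labeled observation.

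Take $J\subseteq\mathcal C$ and a statistic $T$ of the labels in $J$. Permute these labels uniformly at random $B$ times, obtaining $T^{(1)},\dots,T^{(B)}$, and set
$$\widehat p=\frac{1+\#\{b:T^{(b)}\ge T\}}{B+1}. \tag{2}$$
Any statistic may be used, including those of [1]. We next describe two that together give optimal power.

### 3.3 Test statistics

Split $J$ into groups of sizes $F_g\ge2$. Let $Z_g$ be the number of labeled observations in group $g$, and put $F=\sum_gF_g$ and $Z=\sum_gZ_g$. Define
$$T=\sum_g\frac{Z_g(Z_g-1)}{F_g-1}-\frac{Z(Z-1)}{F-1}. \tag{3}$$
A cell is a *triple* if it contains exactly three observations and the first is labeled.

**Algorithm 1.** Input: PU data in random order, the partition, a level $\alpha$, and $B\ge4/\alpha$.

1. Draw $N\sim\mathrm{Poi}(n/2)$ and keep the first $\min(N,n)$ observations.
2. Let $J$ consist of the certified observations in cells that have at least two of them. If $J$ is empty, do not reject.
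3. Let $T_1$ be (3) with one group for each cell meeting $J$.
4. Let $T_2$ be (3) with one group for each triple and one group for the rest of $J$, if there is any.
5. Keeping the groups fixed, compute (2) for both statistics. Reject if either p-value is at most $\alpha/2$.

Step 1 serves only to simplify the analysis of power. No classifier is trained, and each permutation costs $O(n)$ operations.

## 4 Theoretical justifications

### 4.1 Controlling type I error

**Theorem 1.** Assume SCAR and let $\mathcal H$ be arbitrary. Let $J\subseteq\mathcal C$ and the statistic be chosen using the features, $\mathcal C$ and the labels outside $\mathcal C$. Then, for every $n$ and $\alpha$,
$$P(\widehat p\le\alpha\ \text{ and }\ Y_t=1\text{ for all }t\in J)\le\alpha .$$
In particular, under $H_0$ the p-value is super-uniform and Algorithm 1 has type I error at most $\alpha$.

*Proof.* Write $S_t=Y_t\omega_t$, where the $\omega_t$ are iid Bernoulli$(c)$ and independent of all features and classes. A certified labeled observation does not change the family of regions containing all labeled observations so far. By induction, whether $t$ is certified depends only on the features and the labels of earlier uncertified observations.

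Thus, for a fixed set $I$, the event $\{\mathcal C=I\}$ is determined by $(X_t,Y_t)_{t\le n}$ and $(\omega_t)_{t\notin I}$. Conditionally on these variables, on that event, $J$ and the form of the statistic are fixed and $(\omega_t)_{t\in J}$ are iid. The $B+1$ statistics computed from these $\omega_t$ are exchangeable, so their p-value is super-uniform. It equals $\widehat p$ when all observations in $J$ are positive. A union bound handles the two statistics of Algorithm 1. ∎

### 4.2 Power of the test

The analysis must allow labeling probabilities of very different magnitudes, and a centering value that depends on the data. The following two lemmas deal with these issues in turn.

**Lemma 2.** Consider $F$ independent Bernoulli labels with average success probability $\bar s>0$, split into $K$ groups of size at least two. Suppose that in every group, with at most one exception, the success probability is a constant $s_g>0$. Let
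$$V=\sum_gF_gs_g\,\rho(s_g,\bar s)^2,$$
where the exceptional group is omitted. For each $\gamma\in(0,1)$ there is $C_\gamma$ with the following property. If $V\ge C_\gamma\sqrt K$, then with probability at least $1-\gamma$ the p-value of (3), computed over all permutations, is at most $\gamma$.

*Proof.* We first bound the permutation distribution. Write $T=\sum_{t\ne t'}W_{tt'}S_tS_{t'}$. Here $W_{tt'}$ equals $1/(F_g-1)-1/(F-1)$ if both indices lie in group $g$, and $-1/(F-1)$ otherwise. All row sums vanish, and
$$\|W\|^2:=\sum_{t\ne t'}W_{tt'}^2=\sum_g\frac{F_g}{F_g-1}-\frac F{F-1}\le2K.$$
Let $r_j$ be the probability that $j$ given positions all receive the label $1$ under a random permutation, with $r_j=0$ for $j>F$. Because the row sums vanish, the coefficients in $T^2$ of terms with two, three and four distinct indices sum to $2\|W\|^2$, $-4\|W\|^2$ and $2\|W\|^2$. Hence
$$\mathbb E_{\rm perm}T^2=2\|W\|^2(r_2-2r_3+r_4)\le4K(Z/F)^2. \tag{4}$$

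We now bound the observed statistic from below. Put
$$U_g=\frac{Z_g(Z_g-1)}{F_g-1}-2\bar sZ_g+F_g\bar s^2 .$$
Since $Z(Z-1)/(F-1)\le Z^2/F$,
$$T\ge\sum_gU_g-(Z-F\bar s)^2/F .$$
The subtracted term has mean at most $\bar s$. The exceptional group satisfies $U_g\ge-2\bar s$. This is clear if $Z_g=0$, and otherwise $U_g\ge(Z_g-1-F_g\bar s)^2/F_g-2\bar s$.

For each other group, define $U_g'\le U_g$ by multiplying the first term of $U_g$ by $\theta_g=\min(1,4\bar s/s_g)$. Expanding in the centered labels gives
$$\mu_g:=\mathbb EU'_g=F_g(\theta_gs_g^2-2\bar ss_g+\bar s^2),\qquad
\operatorname{Var}U_g'\le4(\theta_gs_g-\bar s)^2F_gs_g+4\theta_g^2s_g^2 .$$
If $s_g\le4\bar s$, then $\mu_g=F_g(s_g-\bar s)^2$. Otherwise $\theta_gs_g=4\bar s$ and $\mu_g\ge2F_gs_g\bar s$. In both cases
$$\mu_g\ge\bar sF_gs_g\rho(s_g,\bar s)^2,\qquad\operatorname{Var}U'_g\le18\bar s\mu_g+64\bar s^2 .$$
So $\sum_gU_g'/\bar s$ has mean $\mu\ge V$ and variance at most $18\mu+64K$.

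For large $C_\gamma$, the inequalities of Chebyshev and Markov show that $T\ge\bar sV/4$ and $Z/F\le3\bar s/\gamma$ with probability at least $1-\gamma$. By (4), the p-value is then at most $576/(\gamma C_\gamma)^2\le\gamma$. ∎

**Lemma 3.** Let $L_i\ge0$ be finitely many independent variables with means $\ell_i$ and variances at most $16\ell_i$. Let $s_i>0$ and $M>0$, and put $f(u)=\sum_i\ell_i\rho(s_i,u)^2$. With probability at least $1-256/M$,
$$\sum_iL_i\rho(s_i,u)^2\ge M/4\quad\text{for all }u>0\text{ with }f(u)\ge M.$$

*Proof.* Write $\rho(s,u)^2=(1-u/s)_+^2+(1-s/u)_+^2$ and correspondingly $f=f_++f_-$. The function $f_+$ is continuous and nonincreasing, and it vanishes for large $u$. If the set $\{f_+\ge M/2\}$ is nonempty, let $u_+$ be its largest element.

The sum $\sum_iL_i(1-u_+/s_i)_+^2$ has mean at least $M/2$ and variance at most $16$ times its mean. It is therefore at least $M/4$, except with probability $128/M$. By monotonicity the same bound then holds for all $u\le u_+$. The argument for $f_-$ is symmetric. Finally, $f(u)\ge M$ implies that $f_+(u)$ or $f_-(u)$ is at least $M/2$. ∎

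**Theorem 2.** For all $\alpha,\beta\in(0,1)$ there is $C=C(\alpha,\beta)$ such that the following holds for all $k$ and all $\varepsilon,\kappa\in(0,1]$. Algorithm 1 rejects with probability at least $1-\beta$ under every law of $(X,S)$ with
$$D\ge\varepsilon,\qquad\max_is_i\le\kappa,\qquad m\ge C\,\Psi(k,\varepsilon,\kappa).$$

*Proof.* Put $\gamma=\alpha\beta/10$. Since $P(N>n)\le2/n\le\gamma$ for large $C$, we may analyze an untruncated Poisson sample. Put $\lambda_i=np_i/2$ and $a_i=\lambda_is_i$. Within this proof we write $m$ for $\sum_ia_i$, which changes $C$ by a factor of two. Cells with $s_i=0$ play no role.

Assign to the observations the order statistics of independent uniform times in $[0,1]$. The cells then generate independent marked Poisson processes. By the *design* we mean the times, the cell indices and the position of the first labeled observation in each cell. Given the design, the certified labels are independent, with success probability $s_i$ in cell $i$. Lemma 2 thus applies conditionally to both statistics, with the same $\bar s$. Denote its parameters for $T_j$ by $K_j$ and $V_j$.

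*The number of groups.* Every group of $T_1$ lies in its own cell, which contains a labeled observation. Cell $i$ is a triple with probability $s_i\exp(-\lambda_i)\lambda_i^3/6\le\min(\kappa,a_i)$. Hence $\mathbb EK_j\le R_j$, where
$$R_1=\min(k,m),\qquad R_2=1+\min(\kappa k,m).$$

*Cells with $\lambda_i>1$.* Let $I_i$ indicate a labeled observation in cell $i$ before time $1/2$, and let $N_i$ count the observations in that cell after time $1/2$. Put
$$L_i=s_iI_iN_i\mathbf 1\{N_i\ge2\}.$$
Then $V_1\ge\sum_{\lambda_i>1}L_i\rho(s_i,\bar s)^2$. With $w_i=1-\exp(-a_i/2)\ge0.39\min(a_i,1)$, we have
$$\ell_i=\mathbb EL_i=\tfrac12w_ia_i\big(1-\exp(-\lambda_i/2)\big)\ge0.19\,w_ia_i\ge\min(a_i^2,a_i)/15 .$$
The map $j\mapsto j\mathbf 1\{j\ge2\}$ is 2-Lipschitz on the integers, so
$$\operatorname{Var}L_i\le s_i^2w_i\big(2\lambda_i+\exp(-a_i/2)\lambda_i^2/4\big)\le3w_ia_i\le16\ell_i .$$

*Cells with $\lambda_i\le1$.* Put $L_i=2s_i\mathbf 1\{\text{cell }i\text{ is a triple}\}$. Then $V_2\ge\sum_{\lambda_i\le1}L_i\rho(s_i,\bar s)^2$, and
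$$\ell_i=s_i^2\lambda_i^3\exp(-\lambda_i)/3\ge a_i^3/(9\kappa),\qquad\operatorname{Var}L_i\le2\ell_i .$$

*One of the two signals is large.* Let $f_1$ and $f_2$ be the functions of Lemma 3 for the cells with $\lambda_i>1$ and $\lambda_i\le1$, respectively. Fix $u>0$. Lemma 1 gives $\sum_ia_i\rho(s_i,u)\ge m\varepsilon/2$. So one of the sets
$$\{a_i>1\},\qquad\{a_i\le1<\lambda_i\},\qquad\{\lambda_i\le1\}$$
contributes at least $m\varepsilon/6$ to this sum. Apply the Cauchy–Schwarz inequality in the first two cases, and Hölder's inequality with $\rho^2\ge\rho^3$ in the third. We obtain, respectively,
$$f_1(u)\ge\frac{(m\varepsilon/6)^2}{15m},\qquad f_1(u)\ge\frac{(m\varepsilon/6)^2}{15k},\qquad f_2(u)\ge\frac{(m\varepsilon/6)^3}{9\kappa k^2}.$$
For $C\ge1$, the condition $m\ge C\Psi$ gives
$$m\varepsilon^2\ge C\sqrt k,\qquad\frac{m^2\varepsilon^2}k\ge C\sqrt m,\qquad\frac{m^3\varepsilon^3}{\kappa k^2}\ge C\max\big\{1,\sqrt{\min(\kappa k,m)}\big\}.$$
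In the last inequality, the bound by $1$ comes from the middle term of $\Psi$, and the other bound comes from $\psi$. Consequently, for every $u$ there is $j\in\{1,2\}$ with
$$f_j(u)\ge M_j:=C\sqrt{R_j}/3000 .$$

*Conclusion.* For large $C$, with probability at least $1-4\gamma$, both conclusions of Lemma 3 hold and $K_j\le R_j/\gamma$ for $j=1,2$. On this event $J$ is nonempty. Taking $u=\bar s$ gives an index $j$, determined by the design, with $V_j\ge M_j/4\ge C_\gamma\sqrt{K_j}$.

By Lemma 2, the full permutation p-value of $T_j$ is at most $\gamma$, except with probability $\gamma$. By Markov's inequality, the count in (2) is then at most $\alpha B/4$, except with probability $4\gamma/\alpha$. In that case $\widehat p\le\alpha/2$. The exceptional probabilities sum to at most $\beta$. ∎

### 4.3 Optimality

No procedure improves on Theorem 2 by more than a constant factor.

**Theorem 3.** There are absolute constants $c_0,\varepsilon_0>0$ such that the following holds for $k\ge3$, $\varepsilon\le\varepsilon_0$ and $0<\kappa\le1$. Restrict attention to distributions satisfying Assumptions 2 and 3 with $\Gamma=3$.

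(i) Testing SCAR against $D\ge\varepsilon$, given that $e\le\kappa$, requires at least $c_0\Psi(k,\varepsilon,\kappa)$ labeled examples.

(ii) There is a fixed union of cells $A$ such that testing SCAR against $|Q(A)-P_+(A)|\ge\varepsilon$ requires at least $c_0\big(\psi(k,\varepsilon,1)+\varepsilon^{-2}\big)$ labeled examples, even if $\pi=1/2$ is known.

(iii) For $\kappa=1$, the bound in (i) holds even if $\pi=1/2$ is known.

If the classes were observed, order $\varepsilon^{-2}$ labeled examples would suffice in (ii). The dependence on $k$ there is entirely the cost of not observing $Y$.

*Proof.* A *configuration* gives each cell an intensity $\lambda_i$, a class $y_i$ and a labeling probability $s_i$, with $s_i=0$ exactly when $y_i=0$. It defines a distribution on one fixed point per cell, with $p_i=\lambda_i/\Lambda$ and $\Lambda=\sum_i\lambda_i$. Put $\Lambda_S=\sum_i\lambda_is_i$. A sample of size $\mathrm{Poi}(\Lambda)$ is equivalent to independent labeled and unlabeled counts with laws $\mathrm{Poi}(\lambda_is_i)$ and $\mathrm{Poi}(\lambda_i(1-s_i))$.

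For a target value $m$, we construct a random null configuration and a random alternative configuration with two properties.

- The two mixture laws of the counts are within total variation $1/2$.
- With probability at least $0.9$, each configuration satisfies its hypothesis, $\Lambda_S\ge m$ and $\Lambda_0\le\Lambda\le4\Lambda_0$, for a common nonrandom $\Lambda_0\ge200$.

These properties imply that $m/12$ labeled examples do not suffice. Indeed, take $n=\lfloor\Lambda_0/2\rfloor$. For the configurations in the second property, $nP(S=1)\ge m/12$, and the Poisson sample contains $n$ observations with probability at least $0.98$. A test with errors $0.05$ would distinguish the two mixtures with total error at most $2(0.05+0.1+0.02)<1/2$, contradicting the first property.

Put $c=\kappa/4$, with $\kappa=1$ in (ii) and (iii). We take $m$ to be $\zeta$ times the largest term of the claimed bound, where $\zeta$ is a small absolute constant. We choose $\varepsilon_0$ after $\zeta$, so that $m\ge200$. If the largest term is not the one containing $\varepsilon^{-2}$, then $k\ge1/\varepsilon_0$, so $k$ may be assumed large. Since $1+\chi^2$ is multiplicative over independent blocks, it is enough to make the sum of their $\chi^2$-divergences small.

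**(a) The term $k^{1/2}\varepsilon^{-2}$.** We use the construction of [11]. Take $h=\lfloor(k-1)/2\rfloor$ pairs of positive cells, each cell with intensity $a/c$, where $a=m/(2h)$. Add one negative cell with intensity $m/c$, so that $\pi=1/2$.

Under the null, $s_i=c$ on positive cells. Under the alternative, each pair receives $c(1+\tau)$ and $c(1-\tau)$ in random order, where $\tau=8\varepsilon$. Lemma 1(iii) gives $D\ge\varepsilon$. For one pair,
$$\chi^2=\cosh\big(2a\tau^2/(1-c)\big)-1\lesssim\zeta^2/k .$$
With $k=3$ and $A$ the first cell, $|Q(A)-P_+(A)|=\tau/2$. This also gives the term $\varepsilon^{-2}$ in (ii).

**(b) The term $k^{2/3}\varepsilon^{-4/3}$.** Following the idea of [7], we match two moments. Give each cell intensity $\lambda=a/c$, where $a=4m/k$. Independently for each cell, let
$$\text{null: } s=c\text{ with probability }\tfrac12;\qquad
\text{alternative: } s=c(1\pm\tau)\text{ with probability }\tfrac1{4(1\pm\tau)}. \tag{5}$$
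Otherwise the cell is negative. Both laws have $\mathbb Es=c/2$ and $\mathbb Es^2=c^2/2$. Take $\tau=12\varepsilon$. By Chebyshev's inequality, with high probability $m\le\Lambda_S\le3m$ and each alternative value has $q$-mass at least $1/6$. Then $D\ge\varepsilon$.

The total count $N$ in a cell is $\mathrm{Poi}(\lambda)$ under both laws. Given $N\ge1$, let $b_0$ be the mass function of $\mathrm{Bin}(N-1,c)$, and let $b_1$ be the average of the mass functions of $\mathrm{Bin}(N-1,c(1\pm\tau))$. Under hypothesis $l\in\{0,1\}$, the labeled count equals $j\ge1$ with probability
$$\frac{Nc}{2j}\,b_l(j-1).$$
The values $j\ge1$ thus contribute at most $(Nc/2)\chi^2(b_1,b_0)$ to the conditional divergence. The value $j=0$ has null probability at least $1/2$, so by the Cauchy–Schwarz inequality it contributes no more than they do. With $x=c\tau^2/(1-c)$,
$$\chi^2(b_1,b_0)=\tfrac12\big[(1+x)^{N-1}+(1-x)^{N-1}\big]-1 .$$
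Averaging over $N$, and noting that $\lambda x\lesssim\zeta$, bounds the divergence for one cell by
$$a\big(\cosh(\lambda x)-1\big)\lesssim a^3\tau^4\lesssim\zeta^3/k .$$

**(c) The term $\psi(k,\varepsilon,\kappa)$.** Let $C_1$ be a large absolute constant, fixed before $\zeta$, and put
$$\theta=\min\Big\{\frac12,\frac m{ck}\Big\},\qquad\lambda=\frac{C_1m\varepsilon}{ck},\qquad\Lambda_0=\frac{400m}c .$$
Since $\psi$ is the largest term of $\Psi$, we have $\kappa^{1/2}k^{1/6}\ge1$. Hence $\lambda\le4C_1\zeta\le1$.

One fixed positive cell has intensity $\Lambda_0$ and $s=c$. We also use $k'$ independent random cells, where $k'$ is the largest even number not exceeding $k-2$. With probability $\theta$, a random cell is *heavy*: it is positive, with intensity $1$ and $s=c$. Otherwise it is *light*: it has intensity $\lambda$ and follows (5) with $\tau=1/2$.

For $\varepsilon\le1/C_1$, the expected total intensity of the random cells is at most $2m/c$. It is therefore at most $\Lambda_0$ with probability at least $0.995$, and then $400m\le\Lambda_S\le1200m$. Under the alternative, with high probability each of the values $c/2$ and $3c/2$ carries labeled intensity at least $C_1m\varepsilon/10$. For large $C_1$, Lemma 1(iii) gives $D\ge\varepsilon$.

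Let $d_{jb}$ be the difference between the two hypotheses in the mean of
$$\exp(-\lambda_i)\lambda_i^{j+b}s_i^j(1-s_i)^b$$
for a light cell. Bounding the null probabilities from below by the heavy component gives, for one cell,
$$\chi^2\le\frac3\theta\sum_{j,b\ge0}\frac{d_{jb}^2}{j!\,b!\,c^j(1-c)^b}. \tag{6}$$
The moments of $s$ agree up to order two. Thus $d_{jb}=0$ for $j+b\le2$. For $j+b\ge3$, expanding $(1-s)^b$ gives
$$|d_{jb}|\le\lambda^32^b(2c)^{\max(3,j)} .$$
Since $2\max(3,j)-j\ge3$, inequality (6) yields
$$k\chi^2\lesssim\frac{k\lambda^6c^3}\theta\lesssim\frac{m^6\varepsilon^6}{c^3k^5}+\frac{m^5\varepsilon^6}{c^2k^4}\lesssim\zeta^5. \tag{7}$$
This completes the proof of (i).

**(d) A known prior and one attribute.** Keep the construction of (c), with $c=1/4$, and change only the light cells. Let $A$ consist of the first $k'/2$ random cells. A light cell draws a pair $(r,\xi)$ from the following table and has intensity $r\lambda$.

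| Cell | First value of $(r,\xi)$ | Probability | Second value | Probability |
|---|---|---|---|---|
| in $A$ | $(1,\ 1/2)$ | $1/13$ | $(1/6,\ 3/2)$ | $12/13$ |
| outside $A$ | $(2/13,\ 1/2)$ | $3/4$ | $(2/13,\ 3/2)$ | $1/4$ |

Direct calculation gives
$$\mathbb E\,r^2\xi(\xi-1)=0\ \text{ in both rows},\qquad
\mathbb E\,r(\xi-1)=\begin{cases}1/26&\text{in }A,\\-1/26&\text{outside }A.\end{cases} \tag{8}$$
Under the null, draw $y\sim\mathrm{Bernoulli}(\xi/2)$ and set $s=cy$. Under the alternative, draw $y\sim\mathrm{Bernoulli}(1/2)$ and set $s=c\xi y$.

The law of $r$ and the conditional mean of $s$ given $r$ are the same under both hypotheses. By (8), so is $\mathbb Er^2s^2$. Thus all moments $\mathbb Er^ls^i$ with $i\le l\le2$ agree. Taylor expansion in $\lambda$ gives $|d_{jb}|\le2\lambda^3$ for $j+b\le2$, and this bound is immediate for $j+b\ge3$. As $c$ is now an absolute constant, (6) again gives (7).

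To make the prior exactly $1/2$, add a negative cell with intensity $(\Lambda_0+\Phi)_+$, where
$$\Phi=\sum_{\text{random cells}}\lambda_i(2y_i-1).$$
When the random cells have total intensity at most $\Lambda_0$, we get $\pi=1/2$ and $\Lambda\le4\Lambda_0$. By (8), $\mathbb E\Phi$ is the same under both hypotheses. Moreover, $|\mathbb E\Phi|$ and $\operatorname{Var}\Phi$ are at most $2m/c$. The Hellinger bound gives $\mathrm{TV}(\mathrm{Poi}(x),\mathrm{Poi}(x'))\le|x-x'|/\sqrt{x'}$. Replacing the new intensity by the constant $\Lambda_0+\mathbb E\Phi$ therefore changes each mixture by at most $0.1$. The two mixtures remain within distance $1/2$.

It remains to compute the bias under the alternative. For a set $I$ of cells, put $b(I)=\sum_{i\in I}\lambda_iy_i(s_i-c)$. By (8) and Chebyshev's inequality, with high probability both $b(A)$ and $-b(A^c)$ are at least $k\lambda c/300=C_1m\varepsilon/300$. Hence, for large $C_1$,
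$$Q(A)-P_+(A)=\frac{b(A)P_+(A^c)-b(A^c)P_+(A)}{\Lambda_S}\ge\frac{C_1m\varepsilon}{300\cdot1200m}\ge\varepsilon .$$
Together with (a), this proves (ii).

For (iii), apply (ii) with $6\varepsilon$ in place of $\varepsilon$ and use Lemma 1(ii). This gives the term $\psi(k,\varepsilon,1)$, while (a) gives $k^{1/2}\varepsilon^{-2}$. The middle term of $\Psi(k,\varepsilon,1)$ is at most the former when $\varepsilon\ge k^{-1/4}$, and at most the latter otherwise. ∎

### 4.4 General regions and overlapping classes

We now allow any family $\mathcal H$. The classes have *overlap at most $\eta$* if
$$P\big(Y\ne\mathbf 1\{X\in G\}\big)\le\eta\pi\quad\text{for some }G\in\mathcal H .$$
Separability is the case $\eta=0$. For a family of sets $\mathcal A$, we measure selection bias by
$$\Delta_{\mathcal A}=\sup_{A\in\mathcal A}|Q(A)-P_+(A)| .$$
A single set corresponds to one binary attribute. Coordinate halfspaces give the largest of the marginal Kolmogorov–Smirnov distances used in [1].

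**Theorem 4.** Let $\mathcal H$ have VC dimension $d\ge4$, and let $\Gamma\ge3$ and $\varepsilon\le\varepsilon_0$. Consider testing SCAR against $\Delta_{\mathcal A}\ge\varepsilon$ under Assumption 3 and overlap at most $\eta$. There are a constant $C_\Gamma$ depending only on $\Gamma$ and an absolute constant $c_1>0$ such that the following hold.

(i) If $\eta\le\varepsilon/C_\Gamma$ and $\mathcal A$ has VC dimension at most $v$, where $v\ge1$, then
$$C_\Gamma\Big(\frac{d\log(1/\varepsilon)}\varepsilon+\frac v{\varepsilon^2}\Big)$$
labeled examples suffice without knowledge of $\pi$.

(ii) For some $\mathcal A=\{A\}$, at least $c_1\big(\psi(d,\varepsilon,1)+\varepsilon^{-2}\big)$ labeled examples are needed, even if $\eta=0$. For unions of $d$ cells, $\eta=0$ and $\varepsilon\ge d^{-1/3}$, at most $C_\Gamma\psi(d,\varepsilon,1)$ are needed for any single set $A$.

(iii) For halfspaces in $\mathbb R^d$ and one coordinate halfspace $A$, at least $c_1(d/\varepsilon+\varepsilon^{-2})$ labeled examples are needed, even if $\eta=0$.

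(iv) If $\eta\ge4\varepsilon$, then for some $\mathcal A=\{A\}$ no number of examples suffices.

All the lower bounds hold even if $\pi=1/2$ is known. In particular, for separable classes, a sample size that works for every binary attribute exists if and only if $\mathcal H$ has finite VC dimension.

*Proof.* (i) We use two standard facts [17, Sections 3 and 5]. Let $\mu_N$ be the empirical law of $N$ iid draws from $\mu$, and let $0<t\le1/2$. For an absolute constant $C$, each of the following holds with probability at least $0.995$.

- If $N\ge Cd\log(1/t)/t$, then $\mu\le2\mu_N+t$ and $\mu_N\le2\mu+t$ on all sets of a given family of VC dimension $d$.
- If $N\ge Cv/t^2$, then $|\mu_N-\mu|\le t$ on all sets of a given family of VC dimension at most $v$.

Put $t=\varepsilon/(64\Gamma)$. Among the sets in $\mathcal H$ that miss at most a fraction $t$ of the labeled observations, let $\widehat G$ contain the fewest observations. Let $\widehat{\mathcal P}$ be the set of observations in $\widehat G$, and let $\mathcal P$ be the set of positive observations. Reject if the empirical laws of $\widehat{\mathcal P}$ and of the labeled observations differ by more than $\varepsilon/2$ on some $A\in\mathcal A$. If these objects are undefined, do not reject.

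For large $C_\Gamma$, the following events hold together with probability at least $0.95$. First, there are at least $m/2$ labeled observations, and $|\mathcal P|\ge n\pi/2\ge m/2$. Second, both facts hold for the labeled sample and for the positive sample. We apply the first to complements of sets in $\mathcal H$, and the second to $\mathcal A$ with accuracy $\varepsilon/8$. Third, a set $G$ witnessing the overlap bound misses at most a fraction $t$ of the labeled observations and contains at most $t|\mathcal P|$ negative ones. The third event follows from Markov's inequality, since $\Gamma^{-1}\le dQ/dP_+\le\Gamma$.

On these events $|\widehat{\mathcal P}|\le(1+t)|\mathcal P|$. Also $Q(\widehat G^c)\le3t$, so $P_+(\widehat G^c)\le3\Gamma t$, and $\widehat{\mathcal P}$ misses at most a fraction $(6\Gamma+1)t$ of $\mathcal P$. The empirical laws of these two sets are therefore within total variation $(6\Gamma+2)t\le\varepsilon/8$. The test statistic is within $3\varepsilon/8$ of $\Delta_{\mathcal A}$, which proves (i).

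(ii) Apply Theorem 3(ii) to $d$ points shattered by $\mathcal H$, treating each as a cell. If the VC dimension is infinite, this can be done for every $d$. For the upper bound, split each cell along $A$. This gives at most $2d$ cells, with $D\ge\varepsilon/(2\Gamma)$ by Lemma 1(ii). Now use Theorems 1 and 2, noting that $\Psi(d,\varepsilon,1)\le3\psi(d,\varepsilon,1)$ for $\varepsilon\ge d^{-1/3}$.

(iv) Take four shattered points $x_+,x_-,x_0,x_1$ and put $c=1/2$. Give $x_+$ and $x_-$ mass $1/2-2\varepsilon$ each. The first is positive with propensity $c$, and the second is negative. Give $x_0$ and $x_1$ mass $2\varepsilon$ each, and specify the rest as follows.

| | $P(Y=1\mid x_0)$ | $P(Y=1\mid x_1)$ | $e(x_0)$ | $e(x_1)$ |
|---|---|---|---|---|
| Null | $1/4$ | $3/4$ | $c$ | $c$ |
| Alternative | $1/2$ | $1/2$ | $c/2$ | $3c/2$ |

Both distributions have prior $1/2$, overlap at most $4\varepsilon$ and the same law of $(X,S)$. Under the alternative, $Q(\{x_1\})-P_+(\{x_1\})=\varepsilon$.

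(iii) We make the last example linearly separable in $\mathbb R\times\mathbb R^{d-2}\times\mathbb R$. Fix $w\in\mathbb R^{d-2}$ and $\tau>0$. Place $x_\pm$ at $(0,0,\pm1)$. Replace each observation at $x_z$, for $z\in\{0,1\}$, by
$$\big(z,\ U,\ \langle w,U\rangle+\tau(2Y-1)\big),$$
with a fresh $U\sim N(0,I_{d-2})$. The halfspace $\{(z,x',x''):x''>\langle w,x'\rangle\}$ separates the classes. Under the alternative, the bias on $A=\{z>1/2\}$ is $\varepsilon$.

Now draw $w\sim N(0,I_{d-2})$ once for the whole sample. Condition on the original sample, including its classes, and on the vectors $U$. If at most $d-2$ observations are replaced, their last coordinates are jointly Gaussian with an almost surely nonsingular covariance matrix. Their conditional law therefore converges in total variation, as $\tau\to0$, to its version at $\tau=0$. At $\tau=0$ the two hypotheses give the same law of the observed data.

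For $n=\lfloor(d-2)/(40\varepsilon)\rfloor$, Markov's inequality shows that more than $d-2$ observations are replaced with probability at most $0.1$. By dominated convergence, the two mixtures are within distance $0.3$ for small $\tau$. Since $m=n/4$, this gives the term $d/\varepsilon$. The term $\varepsilon^{-2}$ follows from construction (a) on the points $(1,0,1)$, $(0,0,1)$ and $(0,0,-1)$. ∎

## 5 Conclusions

For separable classes, SCAR can be tested from PU data alone, with finite-sample control of type I error. In the cell model, Algorithm 1 needs the smallest possible number of labeled examples up to a constant factor. In the worst case, knowing the class prior would not reduce that number. For general families of regions, finite VC dimension characterizes verifiability, and the overlap of the classes determines, up to a constant factor, the smallest bias that can always be detected.

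The study is theoretical, and its constants are not optimized. The type I error guarantee of Algorithm 1 relies on the certified observations being positive. With impure cells, a rejection may reflect overlap instead of selection bias. The test in Theorem 4(i) tolerates small overlap but need not be computationally efficient. It remains open whether the logarithm in that bound can be removed, and how much a known prior helps when $\kappa$ is small.
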